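# Sharp Power Costs of Unknown Amplitude and Allocation in Paired Mean Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

In the paired Gaussian experiment with unknown diagonal covariance, Wang (2026) bounds the power that the maximum-coordinate rule loses to a sparse likelihood-ratio benchmark. That bound is evaluated numerically for one design and one amplitude at a time. We determine the order of the largest loss over all amplitudes, for every design. With $N\ge2$ pairs and $q\ge2$ candidate coordinates, the relevant scale satisfies $\sigma^2\asymp\min(N,\log q)$. The maximum rule loses order $\sigma^{-1}$. The harmonic mean of the coordinate $p$-values also needs no amplitude, and it loses only order $\sigma^{-3}$. No rule in the comparison class attains a smaller order, and the harmonic rule attains the optimal leading constant as $\sigma\to\infty$. We also determine the cost of an unknown allocation between sparse and diffuse signal, which Wang left open. With at least $\sigma^2$ outside coordinates, the minimax loss at level $\alpha$ is asymptotic to $(1-\alpha)\log\sigma/(\sqrt{2\pi}\,\sigma)$. All results cover both ideal and finite-reference calibration.

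## 1 Introduction

Gene-set comparisons often involve many coordinates and few subjects. In Wang's (2026) analysis of the leukemia data of Golub et al. (1999), each set contains more than 150 probes, while only 11 or 14 pairs are available. An analyst may suspect that one coordinate of a set has shifted without knowing which one, or by how much. Weak signal may also be present outside the set. How much power must a test give up because the amplitude and the allocation of the signal are unknown?

Wang (2026) supplies a target for this question in a diagonal Gaussian model. For a specified amplitude, a mixture likelihood-ratio (LR) test is maximin. Theorems 4.3 and 4.6 of that paper bound the gaps between this benchmark and two amplitude-free rules, a bounded quadratic and the coordinate maximum. The first bound is informative for weak signals. The second is an integral evaluated on a grid of designs. The paper gives no rate that is uniform in amplitude and no lower bound for amplitude-free rules. It lists adaptation to an unknown sparse and diffuse allocation as unresolved.

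With known variances, the single-signal problem has a long history. Dobrushin (1958) and Burnashev and Begmatov (1990) found stable limits for its likelihood ratio. The closest work is that of Burnaev and Golubev (2017), who treat an unknown signal energy. Their Bayes statistic averages $\exp(Y_j^2/2)$, a close relative of the reciprocal $p$-value. They derive its 1-stable limit and compare it with the maximum through sets of undetectable signals. The idea that such an average can improve on the maximum is therefore established. Our comparison is with the amplitude-informed benchmark, includes a lower bound for all competing rules, and allows finitely many residual degrees of freedom.

Other ingredients also have precedents. The harmonic mean of $p$-values is due to Good (1958) and Wilson (2019). Donoho and Jin (2004) and Li and Fithian (2020) give conditions under which the maximum attains a detection boundary, a criterion too coarse to separate the two rules here. Our criterion is classical stringency, used for combinations of tests by van Zwet and Oosterhoff (1967). The principle that a small perturbation of an optimal score has a much smaller power cost is explained by Bickel, Chibisov and van Zwet (1981). Our mixed-signal score has the power-enhancement form of Fan, Liao and Yao (2015).

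Our contribution is the exact order and leading constant of three losses: that of the maximum rule, the unavoidable loss from unknown amplitude, and the unavoidable loss from unknown allocation. Explicit rules attain the last two.

Section 2 gives the model, and Section 3 treats calibration. Section 4 states the results, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 Model and power benchmarks

Let $Z_1,\dots,Z_N$ be independent $N_p(\boldsymbol\delta,\mathbf C)$ paired differences, with $N\ge2$ and $\mathbf C$ unknown, positive and diagonal. We test $\boldsymbol\delta=0$. Put $r=N-1$ and $\theta=\sqrt N\,\mathbf C^{-1/2}\boldsymbol\delta$. The coordinate $t$ statistics $Y_j$ are independent noncentral $t_r(\theta_j)$ variables.

We consider tests invariant under positive coordinate scaling. Each has the same power function as a randomized test based on $Y$ (Wang, 2026, Section D.3). The likelihood ratio of an equal mixture of $\theta_j=\pm a$ is
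$$
G_a(y)=e^{-a^2/2}\,{}_1F_1\!\left(\frac N2;\frac12;\frac{a^2y^2}{2(r+y^2)}\right),\tag{2.1}
$$
which is strictly increasing in $|y|$ for $a>0$.

Fix $J=\{1,\dots,q\}$ with $q\ge2$, and put $h=p-q$. The sparse class is $\Theta_a=\{\pm a'e_j:j\in J,\ a'\ge a\}$. For $h\ge1$, the mixed class $\Theta_{a,d}$ has the same form on $J$ and requires $|\theta_i|\ge d/\sqrt h$ for every $i\notin J$. The uniform mixtures over their boundary points have likelihood ratios $\ell_a$ and $\ell_a\Lambda_d$, where
$$
\ell_a=\frac1q\sum_{j\in J}G_a(Y_j),\qquad \Lambda_d=\prod_{i\notin J}G_{d/\sqrt h}(Y_i).
$$

The comparison class $\mathcal C$ is one of Wang's two classes.

- **Ideal calibration.** The class contains all invariant tests of level $\alpha\in(0,1)$. A score is used by rejecting above its null quantile.
- **Finite references.** The observed data and $M-1$ independent null data sets form $M$ rows. A rule is invariant within rows and equivariant across rows, and its row decisions sum to at most $k$, where $1\le k<M$. We put $\alpha=k/M$. A score is used by rejecting its $k$ largest rows.

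Let $\beta_*(a)$ and $\beta_*(a,d)$ be the maximin powers in $\mathcal C$ over $\Theta_a$ and $\Theta_{a,d}$. They are attained by the scores $\ell_a$ and $\ell_a\Lambda_d$ (Wang, 2026, Theorems 4.1–4.2 and Proposition 4.7). The regrets of a rule $\psi$ are
$$
\mathcal R(\psi)=\sup_{a>0}\Big\{\beta_*(a)-\inf_{\Theta_a}\mathbb E_\theta\psi\Big\},\qquad
\mathcal R^{\rm mix}(\psi)=\sup_{a,d>0}\Big\{\beta_*(a,d)-\inf_{\Theta_{a,d}}\mathbb E_\theta\psi\Big\}.
$$
For any rule, the infimum is at most the average boundary power. Equality holds for every score below, because each is sign invariant, symmetric within $J$ and nondecreasing in every $|Y_j|$.

The results depend on the design through
$$
\sigma^2=\frac r2\big(1-q^{-4/r}\big),\qquad
\tfrac12\min\{r/2,\,2\log q\}\le\sigma^2\le\min\{r/2,\,2\log q\}.\tag{2.2}
$$
Thus $\sigma\ge1/2$, and $\sigma\to\infty$ exactly when both $N$ and $q$ tend to infinity, at any relative rates. We write $\varphi,\Phi$ for the standard normal density and distribution function. The letter $C$ denotes an absolute constant that may change between occurrences.

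## 3 Finite-sample calibration

The two calibrations can be treated together by making the level random. Put $A=\alpha$ for ideal calibration, and let $A\sim\operatorname{Beta}(k,M-k)$ for finite references. In both cases $\mathbb EA=\alpha$. Let $\beta_\tau(\ell)$ be the Neyman–Pearson power at level $\tau$ against the likelihood ratio $\ell$, and put $L_\tau=\log^4(e/\tau)$.

**Lemma 3.1 (Reduction to ideal levels).** *Let a score $T$ and a likelihood ratio $\ell$ have continuous null laws. If the ideal level-$\tau$ test based on $T$ has power $\pi_\tau$ against $\ell$, then the calibrated rule has power $\mathbb E\pi_A$. No rule in $\mathcal C$ has power above $\mathbb E\beta_A(\ell)$. Moreover, $\Pr(A\le y)\le y/\alpha$ and $\mathbb EL_A\le CL_\alpha$.*

The mixture representation is classical (Hope, 1968; Jöckel, 1986). It transfers lower bounds as well as upper bounds. For two boundary likelihood ratios $\ell,\ell'$ and $0<\lambda<1$, define
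$$
\mathcal J_\tau=(1-\lambda)\beta_\tau(\ell)+\lambda\beta_\tau(\ell')-\beta_\tau\{(1-\lambda)\ell+\lambda\ell'\}\ge0.\tag{3.1}
$$
Averaging a rule's two gaps with weights $1-\lambda$ and $\lambda$ shows that every rule in $\mathcal C$ has regret at least $\mathbb E\mathcal J_A$.

## 4 Power and efficiency

### 4.1 Bounds that hold at every amplitude

Let $P_j$ be the two-sided $t_r$ $p$-value of $Y_j$, and define
$$
\xi_j=\frac1{qP_j},\qquad H=\sum_{j\in J}\xi_j-\log q .
$$
The maximum rule $\psi_{\max}$ uses the score $\max_{j\in J}\xi_j$. The harmonic rule $\psi_H$ uses $H$. Neither has a tuning parameter.

**Theorem 4.1 (Sharp regret orders).** *For all $N\ge2$ and $q\ge2$, under either calibration,*
$$
\frac{c_0}{\sigma}\le\mathcal R(\psi_{\max})\le\frac{CL_\alpha}{\sigma},\qquad
\frac{c_0}{\sigma^3}\le\inf_{\psi\in\mathcal C}\mathcal R(\psi)\le\mathcal R(\psi_H)\le\frac{CL_\alpha}{\sigma^3}.
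$$
*Here $C$ is absolute, and $c_0>0$ depends only on $\alpha$, or on $(M,k)$.*

The maximum rule therefore has a suboptimal rate: the attainable regret has the order of the cube of its regret. The theorem also shows that the cost of an unknown amplitude vanishes if and only if both $N$ and $q$ diverge.

### 4.2 Exact constants and loss profiles

Let $\Pi$ be a Poisson process on $(0,\infty)$ with intensity $x^{-2}dx$, and let $m_\infty$ be its largest point. For $|g(u)|\le1+u^2$, put
$$
W_\infty[g]=\lim_{\epsilon\downarrow0}\Big\{\sum_{x\in\Pi,\,x>\epsilon}x\,g(\log x)-\int_\epsilon^1g(\log x)\frac{dx}x\Big\}.
$$
Write $H_\infty$ for the case $g=1$ and $K_\infty$ for the case $g(u)=u$. The variable $H_\infty$ has a Landau law, which is 1-stable with a bounded positive density. Let $c_\tau$ be its upper $\tau$ quantile. With $\zeta_\infty=c_\tau-H_\infty$ and $x_\tau=-1/\log(1-\tau)$, define
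$$
\kappa_1(\tau)=\mathbb E\big[\log(x_\tau/\zeta_\infty);\,\zeta_\infty>0\big],
$$
$$
\kappa_2(\tau)=\min_{\vartheta\in\mathbb R}\mathbb E\big[\zeta_\infty^{-2}(\zeta_\infty\log\zeta_\infty+K_\infty-\vartheta)^2;\,\zeta_\infty>m_\infty\big].
$$
To standardize the amplitude, let $t_0$ satisfy $\Pr_0(|Y_j|>t_0)=1/q$, and put
$$
\rho^2=1+\frac{t_0^2}{2r},\qquad z_a=\frac{a-t_0}\rho .
$$

**Theorem 4.2 (Asymptotic optimality of the harmonic rule).** *Fix the calibration. The constants $\bar\kappa_i=\mathbb E\kappa_i(A)$ are finite and positive. Let $\beta_{\max}(a)$ and $\beta_H(a)$ be the worst-case powers of the two rules on $\Theta_a$. As $\sigma\to\infty$, uniformly in $a>0$,*
$$
\beta_*(a)-\beta_{\max}(a)=\frac{\bar\kappa_1\varphi(z_a)+o(1)}{\sigma},\qquad
\beta_*(a)-\beta_H(a)=\frac{\bar\kappa_2z_a^2\varphi(z_a)+o(1)}{2\sigma^3}.\tag{4.1}
$$
*Furthermore,*
$$
\mathcal R(\psi_{\max})\sim\frac{\bar\kappa_1}{\sqrt{2\pi}\,\sigma},\qquad
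\inf_{\psi\in\mathcal C}\mathcal R(\psi)\sim\mathcal R(\psi_H)\sim\frac{\bar\kappa_2}{e\sqrt{2\pi}\,\sigma^3}.\tag{4.2}
$$

The proof starts from an exact identity. Under the null, $\xi_j$ has density $(qx^2)^{-1}$ on $x>1/q$. If $f_a$ is the density of $\log\xi_j$ when $\theta_j=\pm a$, then
$$
\ell_a=\sum_{j\in J}\xi_j\,f_a(\log\xi_j).\tag{4.3}
$$
The density $f_a$ has height at most of order $\sigma^{-1}$ and varies on the scale $\sigma$. Near the rejection boundary, $\ell_a$ is thus close to an affine function of $H$ with slope $f_a(0)$. The maximum rule uses a different boundary, and its loss is proportional to this slope. The harmonic rule loses only the slope times the square of a relative error of order $\sigma^{-1}$.

### 4.3 Adaptation to an unknown mixed-signal allocation

For the mixed class, we combine the bounded quadratic on the outside coordinates with a screen on $J$:
$$
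V_i=\frac{NY_i^2}{r+Y_i^2},\qquad B=\frac1h\sum_{i\notin J}V_i,\qquad
T_{\rm mix}=B+N\,\mathbf 1\Big\{\max_{j\in J}\xi_j>\sigma\Big\}.
$$
The resulting rule $\psi_{\rm mix}$ uses neither $a$ nor $d$.

**Theorem 4.3 (The cost of unknown allocation).** *Fix the calibration, and let $\sigma\to\infty$ with $h\ge\sigma^2$. Then*
$$
\inf_{\psi\in\mathcal C}\mathcal R^{\rm mix}(\psi)\sim\mathcal R^{\rm mix}(\psi_{\rm mix})\sim\frac{(1-\alpha)\log\sigma}{\sqrt{2\pi}\,\sigma}.
$$

By (2.2), the condition on $h$ holds whenever $h\ge N/2$ or $h\ge2\log q$. One rule therefore approaches the allocation-informed benchmark uniformly over all allocations and strengths.

The logarithm has a simple source. A screen with null probability $\epsilon$ costs order $\epsilon$ against diffuse signals and order $\sigma^{-1}\log(1/\epsilon)$ against sparse ones. The lower bound shows that no other way of combining the two blocks improves this balance.

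## 5 Discussion

The three losses have different orders. An unknown amplitude costs $\sigma^{-3}$, keeping only the largest coordinate costs $\sigma^{-1}$, and an unknown allocation costs $\sigma^{-1}\log\sigma$. To leading order, variance estimation affects them only through (2.2).

We have not evaluated the absolute constant in Theorem 4.1. For a particular small design, Wang's quadrature bounds remain the appropriate numerical certificates, and we do not claim that the harmonic rule is more powerful at every finite design. The results assume diagonal Gaussian covariance and one active coordinate in $J$. They do not address the separate question of shape estimation for split random-integration statistics.

## Appendix A. Proof of the calibration lemma

The ideal case of Lemma 3.1 is the Neyman–Pearson lemma. With finite references, the observed row is rejected exactly when its null $p$-value is below the $k$th smallest of the $M-1$ reference $p$-values. That order statistic has the law of $A$ and is independent of the observations. This proves the mixture formula.

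As in Wang (2026), equivariance gives any rule the power $M^{-1}\mathbb E_0\sum_i\ell_i\psi_i$, where $i$ indexes rows. Selecting the $k$ largest $\ell_i$ maximizes this sum, and that rule has power $\mathbb E\beta_A(\ell)$.

Finally, Markov's inequality gives $\Pr(A\le y)=\Pr\{\operatorname{Bin}(M-1,y)\ge k\}\le y/\alpha$. Hence $\Pr\{\log(\alpha/A)>s\}\le e^{-s}$, which bounds $\mathbb EL_A$. ∎

## Appendix B. The density of a non-null log $p$-value

Put $R_a(u)=f_a(u)-f_a(0)-f_a'(0)u$, and let $e_a$ be the supremum of $|R_a(u)|/u^2$ over nonzero $u>-\log q$.

**Lemma B.1.** *The following hold uniformly in $a\ge0$.*

1. *We have $f_a\le1$. For $0\le i\le3$ and $u\ge-\frac12\log q$, we have $|f_a^{(i)}(u)|\le C\sigma^{-i-1}$.*
2. *As $\sigma\to\infty$, $\sigma^{i+1}f_a^{(i)}(\sigma s)-\varphi^{(i)}(s-z_a)\to0$ for $0\le i\le2$, locally uniformly in $s$.*
3. *We have $e_a\le C\sigma^{-3}$. If $\sigma\to\infty$ and $|z_a|\to\infty$, then $e_a=o(\sigma^{-3})$.*

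*Proof. Step 1: the null quantile function.* Put $t=e^y$, $v=-\log\Pr_0(|Y|>t)$, $\mu=dy/dv$ and $n_t=(1/r+1/t^2)^{-1}$. The null density is proportional to $(r+s^2)^{-(r+1)/2}$. Substituting $r+s^2=(r+t^2)e^{2w/r}$ in its tail integral gives
$$
\mu=\Big(\frac1r+e^{-2y}\Big)\int_0^\infty e^{-w}\big\{1+r(1-e^{-2w/r})e^{-2y}\big\}^{-1/2}dw .
$$
The first three $y$-derivatives of the prefactor are bounded by constant multiples of the prefactor, and the same is true of the integrand. Using also $r(1-e^{-2w/r})\le2w$ and Jensen's inequality, we obtain
$$
|\partial_y^i\mu|\le C\mu\quad(i\le3),\qquad n_t\le\mu^{-1}\le n_t(1+2/t^2)^{1/2}.\tag{B.1}
$$

*Step 2: derivative bounds.* Write $Y=(Z+a)/S$, with independent $Z\sim N(0,1)$ and $S^2\sim\chi_r^2/r$. Then
$$
F(y):=\Pr{}_a(|Y|\le e^y)=\mathbb E\{\Phi(tS-a)-\Phi(-tS-a)\},
$$
so $|F^{(i)}|\le C(1+t)^i$ for $1\le i\le4$.

The law of $\log|Y|$ is also a convolution with that of $-\log S$. The density of $\log S$ is proportional to $\exp(rs-re^{2s}/2)$. Its first logarithmic derivative is $r(1-S^2)$, whose $L^4$ norm is at most $C\sqrt r$. The higher ones are constant multiples of $rS^2$. The $i$th derivative of this density thus has $L^1$ norm at most $Cr^{i/2}$, and $|F^{(i)}|\le Cr^{i/2}$.

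Convexity gives $e^{-v}=2\mathbb E\Phi(-tS)\ge2\Phi(-t)$. For $v\ge\frac12\log q\ge\frac12\log2$, it follows that $t^2\ge v/C$, and hence $n_t\ge\sigma^2/C$. In this range the two bounds above give $|F^{(i)}|\le Cn_t^{i/2}$. By (B.1),
$$
|(\mu\partial_y)^iF|\le Cn_t^{-i}n_t^{i/2}\le C\sigma^{-i},\qquad1\le i\le4 .
$$
Since $u=v-\log q$, these are the derivative bounds in part 1. The non-null density of $P_j$ is decreasing, so its value at $x$ is at most $1/x$. Equivalently, $f_a\le1$.

*Step 3: the normal limit.* Let $\sigma\to\infty$, so that $r,t_0\to\infty$ and $\rho/t_0\to0$. Put $\bar v(t)=(r/2)\log(1+t^2/r)$, whose $y$-derivative is $n_t$. By (B.1), $0\le\partial_y(v-\bar v)\le1$. Both functions are bounded at $t=1$, uniformly in $r$. Hence
$$
|\log q-\bar v(t_0)|\le C+\log t_0=o\{\bar v(t_0)\}.
$$
The last step holds because $\bar v$ increases with $r$ and is asymptotic to $r\log t$ for each fixed $r$. Direct calculation gives $(n_{t_0}\rho/t_0)^2=(r/2)(1-e^{-4\bar v(t_0)/r})$. The right side is an increasing concave function of $\bar v(t_0)$ that vanishes at zero. Therefore $n_{t_0}\rho/t_0\sim\sigma$.

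By (B.1), $|\partial_v\mu^{-1}|\le C$. For $v=\log q+\sigma s$ with $s$ bounded, this gives $\mu^{-1}\sim n_{t_0}$, because $n_{t_0}\ge\sigma^2/C$. Integration yields $t=t_0+\{s+o(1)\}\rho$.

The variable $(tS-Z-t)/\rho$ is a linear combination of the independent variables $\sqrt{2r}(S-1)$ and $Z$, with squared coefficients summing to $1+o(1)$. It converges to $N(0,1)$, and its law does not involve $a$. Also $\Pr(Z+a<-tS)\le e^{-v}\to0$. Thus
$$
\Pr{}_a(\log\xi\le\sigma s)-\Phi(s-z_a)\to0
$$
uniformly in $a$ and locally uniformly in $s$. By part 1, the first four derivatives of this difference are bounded on compact sets. Interpolation shows that the first three tend to zero, which is part 2.

*Step 4: the remainder.* For $u\ge-\frac12\log q$, Taylor's theorem gives $|R_a(u)|\le C\sigma^{-3}u^2$. For smaller $u$ we have $|u|\ge\sigma^2/4$, so $|R_a(u)|\le1+C\sigma^{-2}|u|\le C\sigma^{-4}u^2$.

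Now let $\sigma,|z_a|\to\infty$, and fix $K\ge1$. On $|u|\le K\sigma$, part 2 gives $|R_a(u)|\le o(\sigma^{-3})u^2$. On the rest of $u\ge-\frac12\log q$, part 1 gives $|R_a(u)|\le C\sigma^{-1}+C\sigma^{-2}|u|\le CK^{-1}\sigma^{-3}u^2$. Letting $K\to\infty$ completes the proof. ∎

## Appendix C. Perturbations of the harmonic score

This appendix concerns ideal tests of level $\tau$, and all expectations are under the null. Let $c$ be the cutoff of $H$.

### C.1 Null moments and limits

For $|g(u)|\le1+u^2$, define
$$
m=\max_{2\le j\le q}\xi_j,\qquad\zeta=c-(H-\xi_1),\qquad
W[g]=\sum_{j=2}^q\big\{\xi_jg(\log\xi_j)-\mathbb E[\xi_jg(\log\xi_j);\xi_j\le1]\big\}.
$$
Put $K=2/\tau$. Some $\xi_j$ exceeds $K$ with probability at most $\tau/2$. After such terms are deleted, $H$ has mean $\log K$ and variance at most $K$. Chebyshev's inequality gives $c\le K+\log K\le4/\tau$.

Let $W^-[g]$ be the centered part of $W[g]$ that comes from $\xi_j\le1$. Its summands are uniformly bounded, and its variance is at most $\int_0^1(1+\log^2x)^2dx$. By Bernstein's inequality, each of its moments is bounded uniformly in $q$ and $g$. The remaining part of $W[g]$ is at most $m(1+\log^2m)$ times a $\operatorname{Bin}(q-1,1/q)$ variable in absolute value. Furthermore,
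$$
\Pr(m\le x)\le e^{-1/(2x)},\qquad\Pr(m>x)\le1/x,\qquad\zeta\le5/\tau-W^-[1].\tag{C.1}
$$
It follows that, for every $n\ge1$,
$$
\mathbb E\Big\{\frac{1+|W[g]|}m+1+\log^2m+\log^2\max(m,2\zeta)\Big\}^n\le C_n\log^{2n}(e/\tau).\tag{C.2}
$$

Suppose that $q\to\infty$ and that $g$ converges locally uniformly to a continuous $g_0$. The points $\xi_j>\epsilon$ converge to those of $\Pi$. The centered contribution of the other points has variance at most $\int_0^\epsilon(1+\log^2x)^2dx$. Hence $H\Rightarrow H_\infty$, $c\to c_\tau$, and
$$
(m,\zeta,W[g])\Rightarrow(m_\infty,\zeta_\infty,W_\infty[g_0]).\tag{C.3}
$$

### C.2 A quadratic bound on the loss

For a probability density $f$ on $(-\log q,\infty)$, put
$$
\ell=\sum_{j\in J}\xi_jf(\log\xi_j),\qquad D_\tau(f)=\beta_\tau(\ell)-\mathbb E[\ell;H>c].
$$

**Lemma C.1.** *Suppose $f=b(1+\delta g)$, with $b,\delta>0$ and $|g(u)|\le1+u^2$. Then $D_\tau(f)\le CL_\tau b\delta^2$. If $q\to\infty$, $\delta\to0$ and $g(u)\to zu$ locally uniformly, then*
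$$
D_\tau(f)/(b\delta^2)\to z^2\kappa_2(\tau)/2 .
$$
*Moreover, $0<\kappa_2(\tau)\le CL_\tau$.*

*Proof. Step 1: integrate over the largest coordinate.* We use the standard dual formula $\beta_\tau(\ell)=\min_t\{\tau t+\mathbb E(\ell-t)_+\}$, which also underlies Wang's Theorem 4.6. It gives
$$
D_\tau(f)=\min_t\mathbb E\big[|\ell-t|;\ (\ell-t)(H-c)<0\big],
$$
and the objective is convex in $t$. By symmetry we may restrict to $\xi_1>m$ and multiply by $q$.

At $\xi_1=x$ we have $H-c=x-\zeta$. After an affine change from $t$ to a variable $\vartheta$, we also have $\ell-t=b\,Q(x)$, where
$$
Q(x)=x-\zeta+\delta\{xg(\log x)+w\},\qquad w=W[g]-\vartheta .
$$
Consequently
$$
\frac{D_\tau(f)}{b\delta^2}=\min_\vartheta\mathbb EI,\qquad
I=\delta^{-2}\int_m^\infty\Omega(x)\frac{dx}{x^2},\qquad
\Omega(x)=|Q(x)|\,\mathbf 1\{Q(x)(x-\zeta)<0\}.\tag{C.4}
$$

*Step 2: a pointwise bound.* Put $y=\max(m,2\zeta)$ and $U=|w|/m+1+\log^2m+\log^2y$. The interval $(m,y)$ is nonempty only if $y=2\zeta$. On that interval, $\Omega(x)\le(\delta xU-|x-\zeta|)_+$. The substitution $s=\zeta/x$ gives
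$$
\int_m^y\Omega(x)\frac{dx}{x^2}\le\int_{1/2}^\infty(\delta U-|1-s|)_+\frac{ds}s\le2\delta^2U^2 .
$$

Next let $x>y'\ge y$. Then $x>\zeta$ and $\zeta\le y'/2$. Since $f\ge0$, we have $x(1+\delta g)\ge y'(1+\delta g)$. Therefore
$$
\Omega(x)=\big[\zeta-\delta w-x\{1+\delta g(\log x)\}\big]_+\le y'\big\{\delta(|w|/m+1+\log^2x)-\tfrac12\big\}_+.\tag{C.5}
$$
Take $y'=y$, use $(s-\frac12)_+\le s^2/2$, and substitute $x=ye^u$. The integral over $(y,\infty)$ is at most $C\delta^2U^2$. Thus $I\le CU^2$. Taking $\vartheta=0$ and applying (C.2) proves the first claim.

*Step 3: the limit.* First consider deterministic triples $(m,\zeta,w)$ converging to $(m',\zeta',w')$, with $m'>0$ and $\zeta'\ne m'$. Fix $y'>\max(m',2\zeta')$. By (C.5) and $(s-\frac12)_+\le s^3$, the range $x>y'$ contributes $O(\delta)$ to $I$.

On $(m,y']$, the function $\Omega$ vanishes unless $x-\zeta=O(\delta)$. Hence $I\to0$ if $\zeta'<m'$. If $\zeta'>m'$, substitute $x=\zeta+\delta s$. Then $Q(x)/\delta\to s+\eta$, where $\eta=z\zeta'\log\zeta'+w'$, and
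$$
I\to\zeta'^{-2}\int|s+\eta|\,\mathbf 1\{s(s+\eta)<0\}\,ds=\frac{\eta^2}{2\zeta'^2}.
$$

Given the other points of $\Pi$, the largest point has a continuous law. In particular $\Pr(\zeta_\infty=m_\infty)=0$. By (C.2) and Step 2, $I$ is uniformly integrable for fixed $\vartheta$. The extended continuous mapping theorem and (C.3) now give
$$
\mathbb EI\to\tfrac12\mathbb E\big[\zeta_\infty^{-2}\{z(\zeta_\infty\log\zeta_\infty+K_\infty)-\vartheta\}^2;\ \zeta_\infty>m_\infty\big].
$$
The event $\zeta_\infty>m_\infty$ has positive probability, because $H_\infty$ has mean $\log\epsilon$ and variance $\epsilon$ given $m_\infty\le\epsilon$. The limit is therefore a quadratic in $\vartheta$ with positive leading coefficient. By convexity, the minima in (C.4) converge to its minimum, $z^2\kappa_2(\tau)/2$. Fatou's lemma and (C.2) also bound $\kappa_2(\tau)$ by $CL_\tau$.

*Step 4: positivity.* Condition on all points except $m_\infty$. Then $\zeta_\infty+m_\infty$ is fixed, and the derivative of $\zeta_\infty\log\zeta_\infty+K_\infty$ in $m_\infty$ is $\log(m_\infty/\zeta_\infty)$. This is negative on $\zeta_\infty>m_\infty$. On that event the variable therefore has no atoms, so $\kappa_2(\tau)>0$. ∎

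### C.3 Comparison with the maximum rule

Let $\Delta$ be the level-$\tau$ harmonic test minus the level-$\tau$ maximum test. Put $\nu(u)=\mathbb E(\Delta\mid\log\xi_1=u)$ for $u>-\log q$. The difference of their powers against $\ell_a$ is $\int f_a\nu$.

**Lemma C.2.** *We have $\int(1+u^2)|\nu(u)|\,du\le CL_\tau$. As $q\to\infty$, $\int\nu\to\kappa_1(\tau)>0$.*

*Proof.* The sum $\sum_j\nu(\log\xi_j)$ is the orthogonal projection of the centered variable $\Delta$ onto additive functions. Hence $\int\nu^2e^{-u}du\le\mathbb E\Delta^2\le1$. Cauchy–Schwarz bounds the integral over $u<0$ and makes its left tail uniformly small.

The cutoff of the maximum test is at most $1/\tau$. For $x\ge10/\tau$, (C.1) and Chebyshev's inequality give
$$
\mathbb E(|\Delta|\mid\xi_1=x)=\Pr(\zeta\ge x)\le4/x^2 .
$$
Using $|\nu|\le1$ on the remaining interval proves the first claim.

For $x\ne x_\tau$, (C.3) gives
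$$
\nu(\log x)\to(1-\tau)\mathbf 1\{x\le x_\tau\}-\Pr(\zeta_\infty\ge x)=\mathbb E\big[\mathbf 1\{x\le x_\tau\}-\mathbf 1\{x\le\zeta_\infty\};\,\zeta_\infty>0\big].
$$
The tail bounds permit integration against $dx/x$, and Fubini's theorem gives $\kappa_1(\tau)$.

Finally, $\int\nu=q\,\mathbb E(\xi_1\Delta)=\mathbb E\{(H-c)\Delta\}$, and $(H-c)\Delta\ge0$. Fatou's lemma yields $\kappa_1(\tau)\ge\mathbb E[(H_\infty-c_\tau)_+;m_\infty<x_\tau]$. This is positive because $\Pi$ can have arbitrarily many points in $(x_\tau/2,x_\tau)$ and none above. ∎

## Appendix D. Proofs for unknown amplitude

### D.1 Upper bounds in Theorem 4.1

Put $\varepsilon=e_a+C_1\sigma^{-4}$. By Lemma B.1 and (2.2), an absolute $C_1$ can be chosen so that $|f_a'(0)|/(2\varepsilon)<\log q$. Evaluate
$$
0\le f_a(u)\le f_a(0)+f_a'(0)u+\varepsilon u^2
$$
at $u=-f_a'(0)/(2\varepsilon)$. This gives $f_a'(0)^2\le4\varepsilon f_a(0)$, which is the argument of Glaeser (1963).

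Set $b=f_a(0)+\varepsilon$ and $b\delta=|f_a'(0)|+\varepsilon$. Then $|f_a(u)-b|\le b\delta(1+u^2)$ and $b\delta^2\le8\varepsilon$. Lemma C.1 gives
$$
D_\tau(f_a)\le CL_\tau(e_a+\sigma^{-4})\le CL_\tau\sigma^{-3}.\tag{D.1}
$$
Also $|f_a(u)-f_a(0)|\le C\sigma^{-2}(1+u^2)$. By Lemma C.2, the level-$\tau$ gap of the maximum rule is
$$
D_\tau(f_a)+\int f_a\nu=f_a(0)\int\nu+O(L_\tau\sigma^{-2}),\tag{D.2}
$$
which is at most $CL_\tau/\sigma$. Averaging over $\tau=A$ proves both upper bounds.

### D.2 Proof of Theorem 4.2

Fix $\tau$. The level-$\tau$ version of the first expansion in (4.1) follows from (D.2) and Lemmas B.1 and C.2.

For the second expansion, it suffices to consider sequences with $z_a\to z\in[-\infty,\infty]$. If $z$ is infinite, (D.1) and Lemma B.1(3) give $D_\tau(f_a)=o(\sigma^{-3})$. If $z$ is finite, put $b=f_a(0)$. Lemma B.1 gives
$$
\sigma b\to\varphi(z),\qquad\sigma f_a'(0)/b\to z,\qquad\sigma|R_a(u)|/b\le O(\sigma^{-1})u^2 .
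$$
Thus Lemma C.1 applies with $\delta=K/\sigma$ and $g(u)\to zu/K$, for a sufficiently large fixed $K$. It yields
$$
\sigma^3D_\tau(f_a)\to\kappa_2(\tau)z^2\varphi(z)/2 .
$$

The normalized errors in both expansions are at most $CL_\tau$, uniformly in $a$. Dominated convergence over $A$ proves (4.1). Lemmas C.1 and C.2 show that $0<\bar\kappa_i<\infty$. The function $z^2\varphi(z)/2$ has maximum $1/(e\sqrt{2\pi})$, attained at $z=\pm\sqrt2$. This gives the regrets of the two rules in (4.2).

For the minimax lower bound, take $a_\pm=t_0\pm\sqrt2\rho$, which are positive for large $\sigma$. Let $\bar f=(f_{a_+}+f_{a_-})/2$. Then $\sigma\bar f(0)\to\varphi(\sqrt2)$, while the two slopes cancel and $\sigma\bar f'(0)/\bar f(0)\to0$. The argument above therefore gives $D_\tau(\bar f)=o(\sigma^{-3})$.

The power of the harmonic test is linear in $f$. Hence (3.1), with $\lambda=1/2$, becomes
$$
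\mathcal J_\tau=\tfrac12D_\tau(f_{a_+})+\tfrac12D_\tau(f_{a_-})-D_\tau(\bar f)\sim\frac{\kappa_2(\tau)}{e\sqrt{2\pi}\,\sigma^3}.
$$
Fatou's lemma applied to $\sigma^3\mathbb E\mathcal J_A$ completes the proof. ∎

### D.3 Lower bounds in Theorem 4.1

Theorem 4.2 gives the lower bounds for large $\sigma$. It remains to exclude a sequence of designs with bounded $\sigma$ and $\inf_\psi\mathcal R(\psi)\to0$. By (2.2), a subsequence falls under one of two cases. In each we choose amplitudes indexed by $\gamma>0$.

- **(a)** The value of $q$ is fixed, and $r$ is fixed or diverges. Take $a=\gamma$. The limit experiment has $q$ independent Student or Gaussian coordinates.
- **(b)** The value of $r$ is fixed, and $q\to\infty$. Take $a=\gamma t_0/\sqrt r$. The null tail of $|Y|$ is asymptotic to a multiple of $t^{-r}$, so the active $\xi$ converges in law to $(\gamma/\chi_r)^r$. The null points converge to $\Pi$.

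The function $xf_a(\log x)$ is the non-null density of $1/\xi$, evaluated at $1/x$. These densities are monotone and converge weakly. They therefore converge pointwise, and by Scheffé's lemma in $L^1$, to the limit density. Denote its value at $1/x$ by $w_\gamma(x)$. This function is continuous and strictly increasing on its support. In case (b) it is proportional to $\exp(-\gamma^2x^{-2/r}/2)$.

Let $\ell^\gamma$ be the sum of $w_\gamma$ over the limiting null points. Any convex combination of two likelihood ratios (4.3) converges in law to the corresponding combination of the $\ell^\gamma$, and all means equal one. Their quantile functions converge in $L^1$, so their Neyman–Pearson powers converge uniformly in the level.

By assumption, $\mathbb E\mathcal J_A=0$ in the limit experiment for every pair $\gamma,\gamma'$. Continuity in the level gives $\mathcal J_\alpha=0$. Each $\ell^\gamma$ has a continuous law, so its most powerful level-$\alpha$ region is almost surely unique. All these regions must therefore coincide.

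As $\gamma\to\infty$, an increasing transform of $\ell^\gamma$ converges almost surely to a strictly increasing function of the largest point. Indeed, after the normalizing factor of $w_\gamma$ is removed:

- in the Student case, $2\gamma^{-2}\log\ell^\gamma\to\max_jY_j^2/(r+Y_j^2)$;
- in the Gaussian case, $\gamma^{-1}\log\ell^\gamma\to\max_j|Y_j|$;
- in case (b), $2\gamma^{-2}\log\ell^\gamma\to-m_\infty^{-2/r}$.

These limits have continuous laws. The common region is thus the event that the largest point exceeds a constant $x_*$.

Fix $\gamma$, and let $t_\gamma$ be the cutoff of $\ell^\gamma$. Condition on all points except the largest, on the positive-probability event that they lie below $x_*$. The largest point has positive density on both sides of $x_*$. Continuity of $w_\gamma$ forces the sum of $w_\gamma$ over the other points to equal $t_\gamma-w_\gamma(x_*)$. But that sum is strictly increasing in the second largest point, so it has a continuous law. This is a contradiction. ∎

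## Appendix E. Proofs for unknown allocation

### E.1 The outside coordinates

Let $\gamma_*(\tau)$ and $\gamma_B(\tau)$ be the ideal level-$\tau$ powers of the scores $\Lambda_d$ and $B$ against $\Lambda_d$. Put $\gamma_B(\tau)=0$ for $\tau\le0$. Write $s=d^2/(2h)$ and $v=\operatorname{Var}_0V_i=2r/(r+3)\in[1/2,2]$.

**Lemma E.1.**

1. *For $d>0$ and $0\le\epsilon\le1$, $\mathbb E\{\gamma_*(A)-\gamma_B(A-\epsilon)\}\le C'(\epsilon+h^{-1/2})$, where $C'$ depends only on the calibration.*
2. *Let $s=(hv)^{-1/2}$, and let $t$ be the level-$\tau$ cutoff of $\Lambda_d$. For fixed $\tau$, large $h$ and all $y>0$, $\Pr_0(|\Lambda_d-t|\le y)\le C_\tau(y+h^{-1/2})$.*

*Proof.* Under the null, $V/N\sim\operatorname{Beta}(1/2,r/2)$. Hence $\mathbb E_0V^n\le\mathbb E(\chi_1^2)^n$ for all $n$. Write $G=G_{d/\sqrt h}(Y)$. The series (2.1) gives $1+sV\le e^sG\le e^{sV}$, so
$$
|G-1-s(V-1)|\le Cs^2(1+V^2)e^{sV}\qquad(s\le1).
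$$
Let $U$ be either $V$ or $s^{-1}\log(e^sG)$. Summing these over the outside coordinates gives increasing functions of $B$ and $\Lambda_d$, respectively. In both cases $U\ge0$ and $0\le V-U\le sV^2/2$.

Suppose $s\le s_0$, where $s_0$ is a small absolute constant. Under both hypotheses, $U$ has bounded third moment and variance $v+O(s)$. Its mean shifts by $\mathbb E_0\{U(G-1)\}=sv+O(s^2)$. Let $\bar U$ be the null-standardized sum of the $h$ copies, and put $\mu=s\sqrt{hv}$. By the Berry–Esseen theorem, the null distribution function of $\bar U$ is within $\omega=Ch^{-1/2}$ of $\Phi$, and
$$
\Pr{}_d(\bar U>w)=\Phi\big[\mu\{1+O(s)\}-w\{1+O(s)\}\big]+O(h^{-1/2}).
$$
Here $s\le\sqrt2\,\mu h^{-1/2}$. If $\mu\le8|w|$, removing the $O(s)$ terms changes the right side by at most $Cw^2h^{-1/2}$. Otherwise the change is at most $C\mu^2\varphi(\mu/4)h^{-1/2}$.

For $0<\tau<1$, put $w_\tau=\Phi^{-1}(1-\tau)$ and
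$$
\Gamma(\tau)=\Phi(\mu-w_\tau),\qquad\mathcal E(\tau)=C(1+w_\tau^2)h^{-1/2}.
$$
Extend $\Gamma$ by zero on the left and one on the right, and extend $\mathcal E$ by zero. We have shown that
$$
\gamma_*(\tau)\le(\Gamma+\mathcal E)(\tau+\omega),\qquad\gamma_B(\tau)\ge(\Gamma-\mathcal E)(\tau-\omega).\tag{E.1}
$$
For $s>s_0$, (E.1) holds with $\mu=s_0\sqrt{hv}$. The second inequality follows from monotonicity in $d$, and the first from $1-\Gamma(\tau)\le(1+|w_\tau|)/\mu$.

Near $\alpha$, the function $\Gamma$ is Lipschitz uniformly in $\mu$. This proves part 1 for ideal calibration. For finite references, $A$ has a bounded density and $\int_0^1w_\tau^2d\tau=1$. Monotonicity of $\Gamma$ gives
$$
\int\{\Gamma(\tau+\omega)-\Gamma(\tau-\epsilon-\omega)\}\,d\tau\le\epsilon+2\omega,
$$
which proves part 1 in that case.

In part 2, $\log\Lambda_d=s\sum_i(U_i-1)$ has bounded null mean and variance tending to one. By the Berry–Esseen theorem, $t$ stays in a compact subset of $(0,\infty)$, and the stated bound follows. ∎

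### E.2 Proof of Theorem 4.3

For $X\ge1$, let $\ell_a^X$ be the sum (4.3) restricted to $\xi_j\le X$. Its null mean is $\Pr_a(\xi\le X)$. By Lemma B.1(1) and (2.2),
$$
\operatorname{Var}_0\ell_a^X\le\int_{1/q}^Xf_a(\log x)^2dx\le q^{-1/2}+CX\sigma^{-2}\le CX\sigma^{-2}.\tag{E.2}
$$

*Step 1: the upper bound.* Put $\pi_1=\Pr_a(\xi>1)$ and $\pi_\sigma=\Pr_a(\xi>\sigma)$. The two blocks are independent, so for any level-$\tau$ test $\psi$,
$$
\mathbb E_0(\ell_a\Lambda_d\psi)\le\pi_1+(1-\pi_1)\mathbb E_0(\Lambda_d\psi)+\mathbb E_0|\ell_a^1-(1-\pi_1)|\le\pi_1+(1-\pi_1)\gamma_*(\tau)+C/\sigma .
$$
The screen in $T_{\rm mix}$ has null probability at most $1/\sigma$, and $0\le B<N$. For $\tau>1/\sigma$, the level-$\tau$ test based on $T_{\rm mix}$ therefore has power at least $\pi_\sigma+(1-\pi_\sigma)\gamma_B(\tau-1/\sigma)$. Since $\gamma_*(\tau)\ge\tau$, its gap is at most
$$
(1-\tau)(\pi_1-\pi_\sigma)+\gamma_*(\tau)-\gamma_B(\tau-1/\sigma)+C/\sigma .
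$$
By Lemma B.1(2), uniformly in $a$,
$$
\pi_1-\pi_\sigma=\int_0^{\log\sigma}f_a(u)\,du\le\frac{\{1+o(1)\}\log\sigma}{\sqrt{2\pi}\,\sigma}.
$$
Average over $\tau=A$, using Lemma E.1(1), $\Pr(A\le1/\sigma)\le1/(\alpha\sigma)$ and $h\ge\sigma^2$. This gives the upper bound.

*Step 2: tests that are nearly optimal against diffuse signal.* Take $a=t_0$, and choose $d$ as in Lemma E.1(2). We apply (3.1) to $\ell_a$ and $\Lambda_d$. This is permitted because both are $L^1$ limits of mixed boundary likelihood ratios.

Fix $\tau$. Let $\psi$ be any test of size $\tau$, and let $D_1$ and $D_2$ be its gaps against $\ell_a$ and $\Lambda_d$. Put
$$
\Delta=\psi-\mathbf 1\{\Lambda_d>t\},\qquad\bar\Delta=\mathbb E_0(\Delta\mid Y_J).
$$
Then $\mathbb E_0\bar\Delta=0$, $\bar\Delta\le1-\tau$ and $D_2=\mathbb E_0(|\Lambda_d-t||\Delta|)$. By Lemma E.1(2), for every $y>0$,
$$
|\bar\Delta|\le C_\tau(y+h^{-1/2})+y^{-1}\mathbb E_0\big(|\Lambda_d-t||\Delta|\,\big|\,Y_J\big).
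$$
Minimizing in $y$, squaring and averaging gives $\mathbb E_0\bar\Delta^2\le C_\tau(D_2+1/h)$.

*Step 3: their loss against sparse signal.* Split $\ell_a$ at $X=\sigma$. By (E.2) and Cauchy–Schwarz,
$$
\mathbb E_0(\ell_a\psi)=\tau+\mathbb E_0(\ell_a\bar\Delta)\le\tau+(1-\tau)\pi_\sigma+C_\tau\{(D_2+1/h)/\sigma\}^{1/2}.
$$
The maximum test has cutoff at most $1/\tau$, and $(1-\tau)^{1-1/q}\le1-\tau+1/q$. Comparison with that test gives
$$
\beta_\tau(\ell_a)\ge\tau+(1-\tau)\Pr{}_a(\xi>1/\tau)-1/q .
$$
Subtract these inequalities, and absorb the square root by the arithmetic–geometric mean inequality. For fixed $\lambda\in(0,1)$ and large $\sigma$,
$$
(1-\lambda)D_1+\lambda D_2\ge(1-\lambda)(1-\tau)\Pr{}_a(1/\tau<\xi\le\sigma)-C_{\tau,\lambda}/\sigma .
$$
The minimum of the left side over $\psi$ is $\mathcal J_\tau$. Since $z_a=0$, Lemma B.1(2) shows that the probability on the right is asymptotic to $\log\sigma/(\sqrt{2\pi}\,\sigma)$. Fatou's lemma gives
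$$
\liminf\frac{\sqrt{2\pi}\,\sigma}{\log\sigma}\,\mathbb E\mathcal J_A\ge(1-\lambda)(1-\alpha).
$$
Letting $\lambda\downarrow0$ completes the proof. ∎
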